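\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ts}{\theta^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tb}{\tau_{\textsf{burn-in}}}
\newcommand{\tc}{\tau_{\textsf{comp}}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{\bf On the Statistical-Computational Gap in the Sample Burn-in of Adversarially Robust Federated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

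\begin{document}
\maketitle

\begin{abstract}
How many samples must each client hold before federated regression in dimension $d$ can withstand $f$ adversarial clients out of $n$? Recent work proves convergence after a per-client sample burn-in, assuming isotropic covariates and fresh data at every round. We study this burn-in for fixed local datasets and heterogeneous client models. The covariances are unknown, may be arbitrarily ill-conditioned, and may differ across clients by any constant factor. For $f/n$ bounded away from $1/2$, the information-theoretic burn-in is $\Theta(1+d/n)$, and it is attained in polynomial time when the clients share a known covariance. For unknown covariances, we give a polynomial-time estimator with burn-in $\widetilde{\mathcal O}(1+d/n+fd/n^{3/2})$, and we prove a matching lower bound against low-degree polynomials. A gap therefore opens at $f\approx\sqrt n$. The estimator is an equilibrium of a symmetric zero-sum game in which each player proposes a coalition of clients and a model. It needs no gradient-dissimilarity condition, and \emph{after the burn-in its error is minimax optimal for every $f<n/2$}.
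\end{abstract}

\section{Introduction}

In federated learning (FL), a server fits one model to data held by $n$ clients. If $f$ of them may send arbitrary messages, the usual defense is to run gradient descent with a robust aggregation rule \cite{blanchard,yin,fixing}. The quality of such a rule is measured by a coefficient $\kappa$, whose optimal order is $f/(n-2f)$ \cite{fixing}. When the spread of the honest gradients grows like $B$ times the norm of their average, convergence requires $\kappa B^2<1$, and this condition cannot be dropped in the worst case \cite{tight}.

Toso, Anderson, Gupta and Pinot \cite{toso} observed that in regression $B^2$ can be a sampling effect. With isotropic covariates of norm at most $R$ and $\tau$ fresh samples per client and round, they replace $\kappa B^2<1$ by a \emph{sample burn-in} of order $R^4$, up to a logarithm. Isotropy forces $R^2\ge d$, so this is at least $d^2$ samples per client. Even the exact value $B^2\approx d/\tau$ for Gaussian covariates leads to $\tau\gtrsim\kappa d$. With a constant fraction of adversaries, each client must then hold about as much data as it would need to learn alone, however many clients there are.

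We ask how much of this burn-in is necessary. The answer depends on the isotropy assumption. A server that knows the covariance can whiten the data, and the burn-in falls to its information-theoretic value. A server that does not know it faces a new, computational, threshold.

\runin{Informal result.} Let $f\le(1/2-c)n$ for a constant $c>0$, and let the covariates be, for example, Gaussian with covariances within a constant factor of each other. The number of samples per client needed to reach the minimax error is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Server & Burn-in & Theorems\\
\midrule
unbounded time, unknown covariances & $\Theta(1+d/n)$ & \ref{thm:nogap}(a), \ref{thm:minimax}\\
polynomial time, known common covariance & $\Theta(1+d/n)$ & \ref{thm:nogap}(b), \ref{thm:minimax}\\
polynomial time, unknown covariances & $\widetilde\Theta\bigl(1+d/n+fd/n^{3/2}\bigr)$ & \ref{thm:main}, \ref{thm:lowdeg}\\
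\bottomrule
\end{tabular}
\end{center}
The term $fd/n^{3/2}$ is proved necessary for low-degree polynomials. This is standard evidence of hardness, and is not a proof against all efficient algorithms. As an example, take $n=d$ and $f=n/3$. Dissimilarity-based analyses need order $d$ samples per client, our estimator needs $\widetilde{\mathcal O}(\sqrt d)$, and a constant number suffices with unbounded time.

\subsection{Contributions}

\noindent$\bullet$ We introduce the \emph{coalition game}, a one-round estimator that needs no knowledge of the covariances, the noise or the heterogeneity. Its error is controlled by a \emph{partial transpose} of the matrix that defines $B^2$. This matrix is smaller in norm by a factor of up to $\sqrt n$ (Lemmas \ref{lem:eq} and \ref{lem:cert}).

\medskip\noindent$\bullet$ Our main result is that the estimator attains the minimax error, with no logarithmic loss and for every $f<n/2$, after the burn-in \eqref{eq:burn} (Theorems \ref{thm:main} and \ref{thm:minimax}). The same burn-in suffices for regression with a monotone link (Theorem \ref{thm:nl}).

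\medskip\noindent$\bullet$ We show that low-degree polynomials fail below $fd/n^{3/2}$ samples per client, even with noiseless and homogeneous Gaussian clients (Theorem \ref{thm:lowdeg}). The term disappears if either the time constraint or the uncertainty about the covariance is removed (Theorem \ref{thm:nogap}).

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm v_\Sigma^2=v^\top\Sigma v$. For a random vector $Z$, $\norm Z_{\psi_2}$ is the least $t$ such that $\E\exp(\ip Zv^2/t^2)\le2$ for all unit $v$. The letters $C,c$ denote positive absolute constants that may change between lines, and $\widetilde{\mathcal O},\widetilde\Theta$ hide logarithmic factors.

\section{Problem Formulation}

\runin{Clients and adversaries.} Let $1\le f<n/2$. A fixed, unknown set $\cH\subset[n]$ of $n-f$ clients is honest. The other clients see all the data and send arbitrary messages. Throughout,
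\[
h:=n-f,\qquad m:=n-2f,\qquad \kappa:=f/m,\qquad\text{so that }1+\kappa=h/m.
\]

\runin{Data and samples.} Each honest client $i$ holds a single dataset of $\tau$ i.i.d.\ samples $(X_{i,k},Y_{i,k})\in\R^d\times\R$, independent of the other honest datasets. In the linear model, $Y_{i,k}=\ip{\ts_i}{X_{i,k}}+V_{i,k}$. Vector responses can be treated one coordinate at a time.

\begin{assumption}\label{ass:x}
There are an unknown matrix $\Sigma\succ0$ and a number $\rho\ge1$ such that, for every $i\in\cH$, the vector $Z=\Sigma^{-1/2}X_{i,1}$ satisfies
\[
\E ZZ^\top\succeq I,\qquad \norm Z_{\psi_2}^2\le\rho,\qquad \operatorname{Var}(Z^\top MZ)\le\rho^2\norm M_F^2\quad\text{for all }M.
\]
\end{assumption}

Write $\Sigma_i:=\E X_{i,1}X_{i,1}^\top$, so that $\Sigma\preceq\Sigma_i\preceq\rho\Sigma$. The assumption covers $X_{i,1}\sim\mathcal N(0,\Sigma_i)$ with $\Sigma\preceq\Sigma_i\preceq\frac38\rho\Sigma$, and similarly linear images of vectors with independent centered sub-Gaussian coordinates. The condition number of $\Sigma$ is unrestricted. The assumption and that of \cite{toso} (isotropy and bounded norm) do not imply each other. Both hold for random sign vectors.

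\begin{assumption}\label{ass:v}
For $i\in\cH$, we have $\E[V_{i,1}X_{i,1}]=0$ and $\E[V_{i,1}^2X_{i,1}X_{i,1}^\top]\preceq\sigma_i^2\Sigma$. We set $\sigma^2:=\frac1h\sum_{i\in\cH}\sigma_i^2$.
\end{assumption}

\runin{Losses.} Let $\hat L_i(\theta):=\frac1\tau\sum_k(Y_{i,k}-\ip\theta{X_{i,k}})^2$. The target $\ts$ is the minimizer of $L_\cH:=\frac1h\sum_{i\in\cH}\E\hat L_i$. The excess loss $L_\cH(\theta)-L_\cH(\ts)$ is between $1$ and $\rho$ times $\norm{\theta-\ts}_\Sigma^2$. The server knows a bound $\Lambda\ge\norm{\ts}$, which affects only the running time, through $\log\Lambda$. The model heterogeneity and the target error are
\[
\Gamma:=\frac1{h^2}\sum_{i,j\in\cH}\norm{\ts_i-\ts_j}_\Sigma^2,\qquad
\cR:=\kappa\Bigl(\Gamma+\frac{\sigma^2}\tau\Bigr)+(1+\kappa)^2(\Gamma+\sigma^2)\frac d{h\tau}.
\]

\subsection{The Coalition Game}

Each client reports its quadratic $\hat L_i$. The constant term is irrelevant, so $d+1$ gradient queries would serve equally well. Two players now each choose a coalition $w\in\{0,1\}^n$ of at least $h$ clients and a model $\theta$ with $\norm\theta\le\Lambda$. They compare their losses \emph{on the clients that both have chosen}: the first player pays $\sum_iw_iw_i'(\hat L_i(\theta)-\hat L_i(\theta'))$ to the second. To make the game tractable, we relax mixed strategies to pseudo-expectations.

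\begin{definition}[Strategy]\label{def:strat}
A strategy is a linear functional $\pE$ on polynomials of degree at most two in $w$ and at most two in $\theta$, with $\pE[1]=1$, such that:
\begin{enumerate}
\item[(S1)] $\pE[p^2]\ge0$ for every $p$ of degree at most one in $w$ and at most one in $\theta$;
\item[(S2)] $\pE[(w_i^2-w_i)a(\theta)]=0$ for every $i$ and every $a$ of degree at most two;
\item[(S3)] $\pE[(\sum_iw_i-h)a(\theta)^2]\ge0$ for every affine $a$;
\item[(S4)] $\pE[w_i(\Lambda^2-\norm\theta^2)]\ge0$ for every $i$.
\end{enumerate}
\end{definition}

Strategies form a compact convex set that contains all true mixed strategies. The payoff
\begin{equation}\label{eq:payoff}
\Phi(\pE,\pE'):=\sum_{i=1}^n\Bigl(\pE[w_i\hat L_i(\theta)]\,\pE'[w_i]-\pE[w_i]\,\pE'[w_i\hat L_i(\theta)]\Bigr)
\end{equation}
is bilinear and antisymmetric. By the minimax theorem the game has value zero, \emph{whatever the adversaries report}. Given a tolerance $\eta>0$, the server finds a strategy $\pE$ with $\max_{\pE'}\Phi(\pE,\pE')\le\eta$ and outputs $\hat\theta:=\pE[\theta]$. This takes time polynomial in the input size and $\log(\Lambda/\eta)$ (Appendix \ref{app:comp}).

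One possible opponent plays the honest coalition and the model $\ts$. Therefore
\begin{equation}\label{eq:honest}
\sum_{i\in\cH}\pE\bigl[w_i(\hat L_i(\theta)-\hat L_i(\ts))\bigr]\le\eta .
\end{equation}
The adversarial reports do not appear in \eqref{eq:honest}, and they play no further part in the analysis.

\subsection{Gradient Heterogeneity and Its Partial Transpose}

Conditions (S1)--(S3) are invariant under linear changes of $\theta$. We may therefore analyze \eqref{eq:honest} in coordinates where $\Sigma=I$, although the server does not know them. For $i\in\cH$, put
\[
A_i:=\frac1\tau\sum_kX_{i,k}X_{i,k}^\top,\qquad D_i:=A_i-\Sigma_i,\qquad g_i:=-\tfrac12\nabla\hat L_i(\ts).
\]
With $u:=\theta-\ts$, we have $\hat L_i(\theta)-\hat L_i(\ts)=u^\top A_iu-2\ip{g_i}u$. Since $\Sigma_i\succeq I$, inequality \eqref{eq:honest} gives
\begin{equation}\label{eq:basic}
\sum_{i\in\cH}\pE\bigl[w_i\bigl(\norm u^2+u^\top D_iu-2\ip{g_i}u\bigr)\bigr]\le\eta .
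\end{equation}

For isotropic clients, the dissimilarity coefficient $B^2$ is essentially $\frac1h\norm{\sum_iD_i^2}$. Here $\norm{\sum_iD_i^2}$ is also the norm of the block matrix $(D_iD_j)_{i,j\in\cH}$. Our analysis uses instead the symmetric block matrix $K$ with
\[
K_{ij}:=D_jD_i\quad(i\ne j),\qquad K_{ii}:=0,
\]
in which every off-diagonal block has been transposed. The two relevant quantities are
\begin{align*}
\Upsilon(D)&:=\Bigl\|\frac1h\sum_{i\in\cH}D_i\Bigr\|+\Bigl(\frac1{m^2}\Bigl\|\sum_{i\in\cH}D_i^2\Bigr\|+\frac\kappa h\norm K\Bigr)^{1/2},\\
\Xi(g)&:=\Bigl\|\frac1h\sum_{i\in\cH}g_i\Bigr\|+\max_{a\in\mathcal A}\Bigl\|\sum_{i\in\cH}a_ig_i\Bigr\|,
\qquad \mathcal A:=\Bigl\{a\in\R^\cH:\norm a_\infty\le\frac1m,\ \norm a^2\le\frac\kappa h\Bigr\}.
\end{align*}

\section{Linear Regression}

We first turn \eqref{eq:basic} into a deterministic error bound. We then control $\Upsilon$ and $\Xi$ under the statistical model, and finally prove the lower bounds.

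\begin{lemma}[Equilibrium Error]\label{lem:eq}
Let $D_i$ be any symmetric matrices and $g_i$ any vectors, and let $\pE$ be a strategy that satisfies \eqref{eq:basic}. If $\Upsilon(D)\le1/2$, then
\[
\norm{\pE[\theta]-\ts}^2\le26\,\Xi(g)^2+4\eta .
\]
If $\pE$ is a true mixed strategy, it suffices instead that $\norm{\frac1m\sum_{i\in S}D_i}\le1/2$ for all $S\subseteq\cH$ of size $m$.
\end{lemma}

\begin{lemma}[Curvature Heterogeneity]\label{lem:cert}
Suppose that Assumption \ref{ass:x} holds. Let $\delta\in(0,1)$, $\ell:=\log(2nd/\delta)$ and $r:=(d+\ell)/\tau$, and suppose that $\ell r\le n$. With probability at least $1-\delta$,
\[
\Bigl\|\frac1h\sum_{i\in\cH}D_i\Bigr\|\le C\rho\sqrt{\frac rn},\qquad
\Bigl\|\sum_{i\in\cH}D_i^2\Bigr\|\le C\rho^2\ell nr,\qquad
\norm K\le C\rho^2\Bigl(\frac n\tau+\ell\sqrt n\,r\Bigr).
\]
\end{lemma}

\begin{lemma}[Gradient Fluctuation]\label{lem:noise}
Under Assumptions \ref{ass:x} and \ref{ass:v}, we have $\E\,\Xi(g)^2\le C\rho^3\cR$.
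\end{lemma}

\noindent\textbf{Discussion of Lemmas \ref{lem:eq} and \ref{lem:cert}.} The condition $\kappa B^2<1$ is replaced by a bound on $\kappa\norm K/h$. The matrix $(D_iD_j)$ has side $hd$ but rank at most $d$, so its mass sits on a few eigenvalues of order $nd/\tau$. Transposing the blocks does not change the quadratic form on vectors $(t_iu)_{i\in\cH}$, which are the only ones we need. It does spread the same mass over $hd$ eigenvalues, each of order $\sqrt n\,d/\tau$. The proofs are in Appendix \ref{app:linear}.

\begin{theorem}[Polynomial-Time Burn-in]\label{thm:main}
Suppose that Assumptions \ref{ass:x} and \ref{ass:v} hold. Let $\ell:=\log(2nd/\delta)$, and suppose that $\tau\ge\tb$, where
\begin{equation}\label{eq:burn}
\tb:=C\rho^2\Bigl[\kappa+\ell(d+\ell)\Bigl(\frac{(1+\kappa)^2}n+\frac\kappa{\sqrt n}\Bigr)\Bigr].
\end{equation}
There is an event $\mathcal E$ of probability at least $1-\delta$, depending only on the honest covariates, such that for every behavior of the adversaries
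\begin{equation}\label{eq:guarantee}
\E\bigl[\norm{\hat\theta-\ts}_\Sigma^2\,\mathbf 1_{\mathcal E}\bigr]\le C(\rho^3\cR+\eta).
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:burn} implies $\ell r\le n$. On the event of Lemma \ref{lem:cert}, since $n/m^2\le4(1+\kappa)^2/n$,
\[
\Upsilon(D)^2\le C\rho^2\Bigl(\frac{(1+\kappa)^2\ell r}n+\frac\kappa\tau+\frac{\kappa\ell r}{\sqrt n}\Bigr).
\]
This is at most $1/4$ when the constant in \eqref{eq:burn} is large enough. Now apply Lemmas \ref{lem:eq} and \ref{lem:noise}.
\end{proof}

\noindent\textbf{Discussion of Theorem \ref{thm:main}.} For $f\le n/3$ and constant $\rho$, the burn-in is $\widetilde{\mathcal O}(1+d/n+fd/n^{3/2})$. For random sign covariates, where \cite{toso} also applies, the burn-in there is of order $d^2$ and the adversarial noise term is $\kappa d^2\sigma^2/\tau$. Here that term is $\kappa\sigma^2/\tau$. The theorem also allows covariate shift, under which $B^2$ does not vanish as $\tau$ grows and $\kappa B^2<1$ can fail for every $\tau$. The breakdown point remains $1/2$ for every fixed $\rho$.

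The next result identifies where the term $\kappa d/\sqrt n$ comes from.

\begin{theorem}[Two Settings Without a Gap]\label{thm:nogap}
Suppose that Assumptions \ref{ass:x} and \ref{ass:v} hold.
\begin{enumerate}
\item[(a)] If the game is solved over true mixed strategies, then \eqref{eq:guarantee} holds as soon as
\[
\tau\ge C\rho^2\bigl[\log(e+\kappa)+(d+\log(1/\delta))/m\bigr].
\]
\item[(b)] Suppose that $\Sigma_i=\Sigma=I$ for all $i\in\cH$, and that $\tau\ge C\rho^2(n+d+\log(1/\delta))/m$. At round $t$, let $z_i:=\theta^{(t)}-\frac12\nabla\hat L_i(\theta^{(t)})$, and let $\theta^{(t+1)}$ be the output of the relaxed game for the losses $\norm{\theta-z_i}^2$. Then $\theta^{(T)}$ satisfies \eqref{eq:guarantee} with the additional term $C4^{-T}\norm{\theta^{(0)}-\ts}^2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion of Theorem \ref{thm:nogap}.} Part (b) is robust gradient descent with the game as its aggregator. It reuses the same samples at every round, a case left open in \cite{toso}. The proof is in Appendix \ref{app:nogap}.

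\subsection{Lower Bounds}

Both lower bounds hold for interactive protocols, because the adversaries simply follow the protocol on forged datasets. In the first, $\Lambda$ is taken sufficiently large.

\begin{theorem}[Minimax Error]\label{thm:minimax}
Let the honest covariates be $\mathcal N(0,I)$, and fix $\Gamma,\sigma^2\ge0$. If $m\tau\ge d$, then for every estimator there is an instance with heterogeneity at most $\Gamma$ and noise level at most $\sigma^2$, and an attack, such that $\norm{\hat\theta-\ts}^2\ge c\cR$ with probability at least $1/3$. If $m\tau<d$, the same holds with any finite number in place of $c\cR$, even when $\Gamma=\sigma=0$.
\end{theorem}

For the computational bound, let $N:=n\tau$, $\epsilon:=f/(2n)$ and $\gamma^2:=1/(4N)$. Consider two laws for the $n$ datasets. Under $\mathbb Q$, all entries of all $X_{i,k}$ and all $Y_{i,k}$ are independent standard Gaussians. Under $\mathbb P$, we draw a uniform unit vector $v$, bits $b_i\sim\mathrm{Bernoulli}(\epsilon)$, and standard Gaussians $G_{i,k}\in\R^d$ and $Y_{i,k},Z_{i,k}\in\R$, all independent, and set
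\[
X_{i,k}:=(I-vv^\top)G_{i,k}+\bigl(\gamma Y_{i,k}+b_i\epsilon^{-1/2}Z_{i,k}\bigr)v .
\]
A client with $b_i=0$ has covariates $\mathcal N(0,\Sigma)$ with $\Sigma=I-(1-\gamma^2)vv^\top$, and noiseless labels with $\ts=v/\gamma$, so that $\norm{\ts}_\Sigma=1$. With probability at least $1-e^{-f/6}$, at most $f$ clients have $b_i=1$. In that case $\mathbb P$ is an attacked instance of our model with $\Gamma=\sigma=0$, $\rho=8/3$ and $\Lambda=2\sqrt N$.

\begin{theorem}[Low-Degree Hardness]\label{thm:lowdeg}
Let $n\tau\ge d$ and $\tc:=fd/n^{3/2}$.
\begin{enumerate}
\item[(a)] Let $q\ge1$, and suppose that $\zeta:=16e\sqrt q\,\tau/\tc\le1/2$. Every $p\in L^2(\mathbb Q)$ that is a polynomial of degree at most $q$ in the covariates, with arbitrary dependence on the labels, satisfies
\[
|\E_{\mathbb P}\,p-\E_{\mathbb Q}\,p|\le2\sqrt{\zeta\operatorname{Var}_{\mathbb Q}(p)} .
\]
\item[(b)] Suppose that a polynomial-time protocol with $\tau$ samples per client achieves $\norm{\hat\theta-\ts}_\Sigma\le\frac12\norm{\ts}_\Sigma$ with probability $1-\delta$ on noiseless, homogeneous Gaussian instances. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$, with $2\tau$ samples per client, with total error at most $\delta+e^{-f/6}+2e^{-n\tau/72}$.
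\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion of Theorem \ref{thm:lowdeg}.} The honest covariates are almost constant along $v$, and the adversaries supply the missing variance. Below $\tc$, polynomials of degree $o((\tc/\tau)^2)$ cannot see this. If low-degree polynomials capture efficient tests for this problem, as is conjectured for problems of this kind \cite{kwb,maowein}, then no efficient protocol can even halve the error of $\hat\theta=0$ when $\tau\le\tc/\operatorname{polylog}(nd)$. The heuristic has known exceptions on highly structured problems \cite{holmgren}. Both theorems are proved in Appendix \ref{app:lower}.

\runin{Key Takeaway.} For $f\le n/3$, the total number of samples at the burn-in is $\widetilde\Theta(n+d+df/\sqrt n)$. Up to $\sqrt n$ adversaries can be tolerated efficiently at essentially the information-theoretic sample size. Beyond that point, the price of not knowing the covariance grows linearly in $f$.

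\section{Nonlinear Regression}

Now let $Y_{i,k}=\varphi(\ip{\ts_i}{X_{i,k}})+V_{i,k}$, where the link $\varphi$ is known and
\[
\lambda(s-t)\le\varphi(s)-\varphi(t)\le s-t\qquad\text{for all }s\ge t
\]
for some $\lambda\in(0,1]$. The leaky ReLU is an example. Let $\Psi(s):=\int_0^s\varphi$, and assume that $\varphi$ and $\Psi$ can be evaluated efficiently. We use the matching loss \cite{auer},
\[
\hat L_i(\theta):=\frac2\tau\sum_k\bigl(\Psi(\ip\theta{X_{i,k}})-Y_{i,k}\ip\theta{X_{i,k}}\bigr)=\lambda\,\theta^\top A_i\theta+\psi_i(\theta),
\]
in which $\psi_i$ is convex. The target $\ts$ again minimizes $\frac1h\sum_{i\in\cH}\E\hat L_i$, and it is the common model when $\Gamma=0$. Each client reports a dataset, so $\psi_i$ is convex for the adversaries as well. In the payoff \eqref{eq:payoff}, we replace $\pE[w_i\hat L_i(\theta)]$ by
\[
J_i(\pE):=\lambda\,\pE[w_i\,\theta^\top A_i\theta]+\pE[w_i]\,\psi_i\bigl(\pE[w_i\theta]/\pE[w_i]\bigr),
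\]
where the second term is zero if $\pE[w_i]=0$.

\begin{theorem}[Nonlinear Burn-in]\label{thm:nl}
Suppose that Assumptions \ref{ass:x} and \ref{ass:v} hold and that $\tau\ge\tb$. The modified game has value zero and can be solved in polynomial time. On the event $\mathcal E$ of Theorem \ref{thm:main}, its output satisfies
\[
\E\bigl[\norm{\hat\theta-\ts}_\Sigma^2\,\mathbf 1_{\mathcal E}\bigr]\le C\bigl(\rho^3\lambda^{-3}\cR+\eta/\lambda\bigr).
\]
\end{theorem}

\noindent\textbf{Discussion of Theorem \ref{thm:nl}.} This model class is narrower than the nonlinear class of \cite{toso}. Within it, the burn-in depends neither on $\lambda$ nor on the conditioning of $\Sigma$, whereas the burn-in in \cite{toso} grows with the inverse Polyak--\L ojasiewicz constant. The proof is in Appendix \ref{app:nl}.

\section{Related Work}

\runin{Byzantine-robust distributed learning.} Our starting point is the burn-in of \cite{toso}, which builds on the dissimilarity theory of \cite{fixing,tight}. Filtering the gradients removes dimension factors from the adversarial error \cite{zhu,tian}, under Euclidean conditioning assumptions that we do not make. Regression from untrusted batches has also been studied with a dishonest majority, for isotropic or well-conditioned covariates \cite{das,batchlist}.

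\runin{Robust regression with unknown covariance.} Sum-of-squares estimators avoid the condition number by using at least $d^2$ samples \cite{kkm,bp}. With a small corruption rate $\epsilon$, Diakonikolas, Hopkins, Pensia and Tiegel \cite{dhpt} estimate a covariance from about $\epsilon^2d^{2+c}+d^{1+c}$ samples, for any $c>0$, by certifying sparse singular values. Applied to the pooled data, this requires $\tau\gtrsim\tc^2$, the square of our threshold. Low-degree lower bounds for $\tau=1$ appear in \cite{maowein,dhpt} and, for regression, in \cite{adil}. Our pair $(\mathbb P,\mathbb Q)$ is a batched variant of those constructions.

The closest work on blocks of samples is by Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni \cite{chkrt}, on median-of-means estimation with heavy tails. For a constant fraction of bad blocks, the scale $d/\sqrt n$ already appears there, both in a sum-of-squares certificate and in a low-degree bound for a spiked block mixture. They treat i.i.d.\ data and regression with identity covariance, and they expect a similar barrier for regression with arbitrary covariance. Our results establish that barrier for low-degree polynomials in the adversarial setting, determine its dependence on $f$, and attain it for heterogeneous clients with the minimax error.

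\runin{Proof techniques.} Comparing losses pairwise is the principle behind min-max median-of-means estimators \cite{lecue}. Optimal strategies of symmetric comparison games are known in social choice as maximal lotteries \cite{fishburn}. Rearranging a matrix after a Cauchy--Schwarz step is a standard device in refutation algorithms \cite{barak}, and the effect of partial transposition on a Wishart spectrum is studied in \cite{aubrun}. Grothendieck-type inequalities were used for resilience in \cite{scv}. Reasoning about the overlap of two coalitions near $f=n/2$ follows \cite{css}. We are not aware of an earlier estimator defined as an equilibrium between pseudo-expectations.

\section{Conclusions and Future Work}

We determined the sample burn-in of robust federated regression up to logarithmic factors, for $f/n$ bounded away from $1/2$, with the computational lower bound proved for low-degree polynomials. We also determined the minimax error above the burn-in for all $f<n/2$. Our bounds on the polynomial-time burn-in do not match as $f/n\to1/2$, and we have not optimized the dependence on $\rho$. It would be useful to base Theorem \ref{thm:lowdeg} on a reduction, and to reach \eqref{eq:burn} without a large semidefinite program.

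\appendix

\section{Appendix Roadmap}

Appendix \ref{app:linear} lists the tools we cite, shows that the game is tractable, and proves Lemmas \ref{lem:eq}--\ref{lem:noise} and Theorem \ref{thm:nogap}. Appendix \ref{app:lower} proves the lower bounds, and Appendix \ref{app:nl} treats the nonlinear model. In the proofs of upper bounds we take $\Sigma=I$, sums over clients run over $\cH$ unless stated otherwise, and a bar denotes the average over $\cH$.

\section{Linear Regression}\label{app:linear}

\subsection{Supporting Inequalities}

\begin{fact}[Pietsch factorization; see \cite{tropp09}]\label{f:pietsch}
Every real matrix $G$ can be written as $G=T\operatorname{diag}(c)$ with $\sum_ic_i^2=1$ and $\norm T\le\sqrt{\pi/2}\,\max_{s_i=\pm1}\norm{Gs}$.
\end{fact}

\begin{fact}[Bernstein's inequality on a net; see {\cite[Section 4.6]{vershynin}}]\label{f:cov}
Let $X_1,\dots,X_N\in\R^k$ be independent with $\norm{X_j}_{\psi_2}\le1$. With probability at least $1-2e^{-s}$,
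\[
\Bigl\|\frac1N\sum_j(X_jX_j^\top-\E X_jX_j^\top)\Bigr\|\le C\Bigl(\sqrt{\frac{k+s}N}+\frac{k+s}N\Bigr).
\]
\end{fact}

\begin{fact}[Matrix Chernoff {\cite[Theorem 1.1]{tropp12}}]\label{f:chernoff}
Let $Z_j$ be independent positive semidefinite $k\times k$ matrices, and let $L,s>0$. Outside an event of probability $ke^{-s}$, if $\max_j\norm{Z_j}\le L$, then $\norm{\sum_jZ_j}\le2\norm{\sum_j\E Z_j}+Ls$.
\end{fact}

\noindent This form follows by applying the cited theorem to $Z_j\mathbf 1\{\norm{Z_j}\le L\}$.

\begin{fact}[Decoupling \cite{dlp}]\label{f:dec}
Let $(U_i)$ be independent, let $(U_i')$ be an independent copy, and let $F_{ij}$ take values in a Banach space. For an absolute constant $C_0$ and all $t>0$,
\[
\Pr\Bigl(\Bigl\|\sum_{i\ne j}F_{ij}(U_i,U_j)\Bigr\|\ge t\Bigr)\le C_0\Pr\Bigl(C_0\Bigl\|\sum_{i\ne j}F_{ij}(U_i,U_j')\Bigr\|\ge t\Bigr).
\]
\end{fact}

\subsection{Solving the Game}\label{app:comp}

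By (S2), $\pE[w_ia^2]=\pE[(w_ia)^2]$ and $\pE[(1-w_i)a^2]=\pE[((1-w_i)a)^2]$ for every affine $a(\theta)$. Hence (S1) gives
\begin{equation}\label{eq:01}
0\le\pE[w_ia^2]\le\pE[a^2].
\end{equation}
Conditions (S3) and (S4) give $\pE\norm\theta^2\le n\Lambda^2/h\le2\Lambda^2$. With \eqref{eq:01}, this bounds the diagonal of the moment matrix in (S1), so the set of strategies is compact.

After eliminating the equalities, this set is described by linear matrix inequalities of polynomial size. Take $w$ uniform among the $n+1$ coalitions that omit at most one client and, independently, $\theta\sim\mathcal N(0,\Lambda^2I/(2d))$. After rescaling $\theta$ by $\Lambda$, this strategy satisfies all the inequalities with slack $1/\operatorname{poly}(n,d)$. The function $\pE\mapsto\max_{\pE'}\Phi(\pE,\pE')$ is convex and Lipschitz, and evaluating it is a semidefinite program over the same set. The ellipsoid method \cite{gls} therefore minimizes it to accuracy $\eta$ in the stated time.

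\subsection{Proof of Lemma \ref{lem:eq}}

Call a polynomial bi-affine if it has degree at most one in $w$ and at most one in $\theta$. By (S1), $\pE$ satisfies the Cauchy--Schwarz inequality for vectors of bi-affine polynomials. Let $\alpha:=\pE\norm u^2$. Then $\norm{\pE u}^2\le\alpha$, so it suffices to bound $\alpha$, which we may assume is positive.

\runin{Centering the coalition.} Let $x:=\alpha^{-1}\sum_i\pE[w_i\norm u^2]$. By \eqref{eq:01}, $x\le h$. By (S3), the same sum over all $n$ clients is at least $h$, and the adversaries contribute at most $f$ to it. Thus $x\ge m$. Put $t_i:=w_i/x-1/h$. By (S2), inside $\pE$ we may replace $t_i^2$ by $w_i(1/x-1/h)^2+(1-w_i)/h^2$. It follows that, for every affine $a$,
\begin{equation}\label{eq:t}
\pE[t_i^2a^2]\le\frac{\pE[a^2]}{m^2},\qquad\sum_i\pE[t_i^2\norm u^2]=\alpha\Bigl(\frac1x-\frac1h\Bigr)\le\frac{\alpha\kappa}h .
\end{equation}
Divide \eqref{eq:basic} by $x$ and write $M:=\sum_it_iD_i$. This gives
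\begin{equation}\label{eq:divided}
\alpha+\pE[u^\top\bar Du]+\pE[u^\top Mu]\le2\ip{\bar g}{\pE u}+2\,\pE\Bigl[\sum_it_i\ip{g_i}u\Bigr]+\eta .
\end{equation}

\runin{Curvature.} We have $|\pE[u^\top\bar Du]|\le\alpha\norm{\bar D}$ and $\pE[u^\top Mu]^2\le\alpha\,\pE\norm{Mu}^2$. Let $z:=(t_iu)_{i\in\cH}$. Since $u^\top D_iD_ju=u^\top D_jD_iu$, we have the polynomial identity
\[
\norm{Mu}^2=\sum_it_i^2\norm{D_iu}^2+z^\top Kz .
\]
The polynomial $\norm K\norm z^2-z^\top Kz$ is a sum of squares of bi-affine polynomials. So \eqref{eq:t} yields
\[
\pE\norm{Mu}^2\le\alpha\Bigl(\frac1{m^2}\Bigl\|\sum_iD_i^2\Bigr\|+\frac\kappa h\norm K\Bigr).
\]
The left side of \eqref{eq:divided} is therefore at least $(1-\Upsilon(D))\alpha\ge\alpha/2$.

For a true mixed strategy, every coalition meets $\cH$ in at least $m$ clients. By averaging over subsets of size $m$, the alternative hypothesis gives $\sum_iw_iu^\top D_iu\ge-\frac12\sum_iw_i\norm u^2$ pointwise. The left side of \eqref{eq:divided} is again at least $\alpha/2$.

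\runin{Noise.} Let $p_i:=\pE[t_i^2\norm u^2]/\alpha$. By \eqref{eq:t}, the vector $(\pm\sqrt{p_i})_i$ lies in $\mathcal A$ for every choice of signs. If $p_i=0$, then $\pE[t_i\ip{g_i}u]=0$ by Cauchy--Schwarz, so we discard such $i$. Apply Fact \ref{f:pietsch} to the matrix with columns $\sqrt{p_i}\,g_i$. We obtain $\sqrt{p_i}\,g_i=c_iT_i$, where $T_i$ is the $i$th column of $T$ and
\[
\norm T\le\sqrt{\pi/2}\,\max_{a\in\mathcal A}\Bigl\|\sum_ia_ig_i\Bigr\|.
\]
With $y_i:=c_it_i/\sqrt{p_i}$, we have $\sum_it_i\ip{g_i}u=\ip y{T^\top u}$. Both inequalities in
\[
\ip y{T^\top u}^2\le\norm y^2\norm{T^\top u}^2\le\norm T^2\norm y^2\norm u^2
\]
hold up to sums of squares of bi-affine polynomials, the first by Lagrange's identity. Moreover, $\pE[\norm y^2\norm u^2]=\alpha\sum_ic_i^2=\alpha$. Hence $\pE\ip y{T^\top u}\le\norm T\sqrt\alpha$.

Combining these bounds, \eqref{eq:divided} becomes
\[
\frac\alpha2\le\sqrt{2\pi\alpha}\;\Xi(g)+\eta\le\frac\alpha4+2\pi\,\Xi(g)^2+\eta .
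\]
Thus $\alpha\le8\pi\,\Xi(g)^2+4\eta$. \qed

\subsection{Proof of Lemma \ref{lem:cert}}

Divide the covariates by $\sqrt\rho$. Then $\norm{X_{i,k}}_{\psi_2}\le1$, $\norm{\Sigma_i}\le1$, and
\begin{equation}\label{eq:var}
\E\ip{D_i}M^2\le\norm M_F^2/\tau\qquad\text{for all }M.
\end{equation}
Let $A_j',D_j'$ come from independent copies of the datasets. We use Facts \ref{f:cov} and \ref{f:chernoff} a total of $\mathcal O(n^2)$ times, in dimension at most $nd^2$, always with $s=C\ell$. For $C$ large, all of these applications succeed with probability at least $1-\delta/(2C_0)$, and we argue on that event.

\runin{Single clients and pairs.} For all $i,j\in\cH$, we claim that
\begin{equation}\label{eq:single}
\norm{D_i}\le C(\sqrt r+r),\qquad\norm{D_i}_F^2\le C\tau r^2,\qquad\norm{D_j'D_i}^2\le Cnr^2,
\end{equation}
and that the first two bounds also hold for $D_j'$. The first is Fact \ref{f:cov}. If $r\le1$, the other two follow from it, because $d\le\tau r$.

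Suppose that $r>1$. The matrix $A_i$ has rank at most $\tau$ and norm at most $Cr$, so $\norm{D_i}_F^2\le C\tau r^2+2d\le C\tau r^2$. Let $P_i$ be the projection onto the range of $A_i$. Conditionally on $A_i$, Fact \ref{f:cov} in that range gives $\norm{P_iA_j'P_i}\le C\ell$. Therefore
\[
\norm{A_j'A_i}^2\le\norm{A_j'}\,\norm{P_iA_j'P_i}\,\norm{A_i}^2\le C\ell r^3\le Cnr^2 .
\]
Since $\norm{D_j'D_i-A_j'A_i}\le Cr$, this proves \eqref{eq:single}.

\runin{The first two bounds.} The bound on $\bar D$ is Fact \ref{f:cov} with $N=h\tau$. For a unit vector $v$ and a fixed symmetric matrix $W$, inequality \eqref{eq:var} gives
\begin{equation}\label{eq:sandwich}
\E\norm{WD_iv}^2=\sum_{a=1}^d\E\ip{D_i}{We_av^\top}^2\le\norm W_F^2/\tau .
\end{equation}
Taking $W=I$ and using Fact \ref{f:chernoff}, we get $\norm{\sum_iD_i^2}\le2nd/\tau+C\ell(r+r^2)\le C\ell nr$.

\runin{The partial transpose.} Let $K'$ have blocks $D_j'D_i$ for $i\ne j$ and zero diagonal blocks. Let $R_i$ be its $i$th block row.

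First condition on $D_i$. The matrix $R_iR_i^\top=\sum_{j\ne i}D_j'D_i^2D_j'$ is a sum of independent terms. By \eqref{eq:sandwich} and \eqref{eq:single}, each term has mean of norm at most $Cr^2$ and has norm at most $Cnr^2$. Fact \ref{f:chernoff} gives $\norm{R_i}^2\le C\ell nr^2$.

Next, let $\mathcal G$ be the Gram matrix $(\ip{D_j'}{D_k'})_{j,k\in\cH}$. It has the same norm as $\sum_j\operatorname{vec}(D_j')\operatorname{vec}(D_j')^\top$. By \eqref{eq:var}, \eqref{eq:single} and Fact \ref{f:chernoff},
\[
\norm{\mathcal G}\le2n/\tau+C\ell\tau r^2 .
\]

Finally, condition on all the $D_j'$, so that the rows $R_i$ are independent. For a block vector $z=(z_j)$, inequality \eqref{eq:var} gives
\[
\E\norm{R_iz}^2=\sum_{a=1}^d\E\Bigl\langle D_i,\sum_{j\ne i}D_j'e_az_j^\top\Bigr\rangle^2
\le\frac1\tau\sum_{j,k\ne i}\ip{D_j'}{D_k'}\ip{z_j}{z_k}\le\frac{\norm{\mathcal G}}\tau\norm z^2 .
\]
Apply Fact \ref{f:chernoff} to $K'^\top K'=\sum_iR_i^\top R_i$ to obtain
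\[
\norm{K'}^2\le\frac{2n\norm{\mathcal G}}\tau+C\ell^2nr^2\le C\Bigl(\frac{n^2}{\tau^2}+\ell^2nr^2\Bigr).
\]
Fact \ref{f:dec}, with $F_{ij}(U,U')=e_ie_j^\top\otimes U'U$, transfers this bound to $K$ with failure probability at most $\delta/2$. Undoing the scaling completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

The vectors $g_i$ are independent, and $\sum_i\E g_i=0$ by the definition of $\ts$. Put
\[
v_1:=\frac1h\sum_i\norm{\E g_ig_i^\top},\qquad v_2:=\frac1h\sum_i\E\norm{g_i}^2,\qquad \Xi_0:=\max_{a\in\mathcal A}\Bigl\|\sum_ia_ig_i\Bigr\|.
\]
For $\mu>0$, let $\phi(z):=\max_{|a|\le1/m}(az-\mu a^2/2)$. This function is $(1/m)$-Lipschitz and satisfies $0\le\phi(z)\le z^2/(2\mu)$. By the definition of $\mathcal A$,
\[
\Xi_0\le\frac{\mu\kappa}{2h}+\sup_{\norm v=1}\sum_i\phi(\ip{g_i}v).
\]
By symmetrization and contraction \cite{blm}, the supremum has expectation at most $hv_1/(2\mu)+2\sqrt{hv_2}/m$. Optimizing over $\mu$ gives $\E\,\Xi_0\le\sqrt{\kappa v_1}+2\sqrt{hv_2}/m$.

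Replacing $g_i$ by $g_i'$ changes $\Xi_0$ by at most $\norm{g_i-g_i'}/m$. The Efron--Stein inequality \cite{blm} then gives $\operatorname{Var}\Xi_0\le hv_2/m^2$. Since also $\E\norm{\bar g}^2\le v_2/h$,
\begin{equation}\label{eq:xi}
\E\,\Xi(g)^2\le C(\kappa v_1+hv_2/m^2).
\end{equation}

Let $\Delta_i:=\ts_i-\ts$, so that $g_i=\frac1\tau\sum_kX_{i,k}(\ip{X_{i,k}}{\Delta_i}+V_{i,k})$. Sub-Gaussian moment bounds and Assumption \ref{ass:v} give
\begin{equation}\label{eq:moments}
\norm{\E g_i}\le\rho\norm{\Delta_i},\qquad\operatorname{Cov}(g_i)\preceq\frac C\tau\bigl(\rho^2\norm{\Delta_i}^2+\sigma_i^2\bigr)I .
\end{equation}
The point $\ts$ minimizes $\sum_i\norm{\theta-\ts_i}_{\Sigma_i}^2$. Comparing it with the mean of the $\ts_i$ shows that $\frac1h\sum_i\norm{\Delta_i}^2\le\rho\Gamma/2$. Hence
\[
v_1\le C\rho^3\bigl(\Gamma+\sigma^2/\tau\bigr),\qquad v_2\le C\rho^3\bigl(\Gamma+(\Gamma+\sigma^2)d/\tau\bigr).
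\]
Substitute these in \eqref{eq:xi}. It remains to note that $h/m^2=(1+\kappa)^2/h$, and that $h/m^2\le2\kappa$ because $h=f+m\le2fm$. \qed

\subsection{Proof of Theorem \ref{thm:nogap}}\label{app:nogap}

(a) True mixed strategies give a compact convex set of functionals, so this game also has value zero and \eqref{eq:basic} holds. There are at most $(e(1+\kappa))^m$ subsets of $\cH$ of size $m$. Fact \ref{f:cov} with $N=m\tau$ and a union bound verify the alternative hypothesis of Lemma \ref{lem:eq} with probability $1-\delta$. Lemma \ref{lem:noise} completes the proof.

(b) Let $u^{(t)}:=\theta^{(t)}-\ts$. Then $z_i-\ts=g_i-D_iu^{(t)}$, and
\[
\norm{\theta-z_i}^2-\norm{\ts-z_i}^2=\norm u^2-2\ip{z_i-\ts}u.
\]
We apply Lemma \ref{lem:eq} with zero matrices and the vectors $z_i-\ts$. Since $\Xi$ is a seminorm,
\[
\norm{u^{(t+1)}}\le6\,\Xi(g)+6\beta\norm{u^{(t)}}+2\sqrt\eta,\qquad\beta:=\norm{\bar D}+\max_{a\in\mathcal A}\Bigl\|\sum_ia_iD_i\Bigr\|.
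\]
It suffices to show that $\beta\le1/12$ with probability $1-\delta$.

Fix a unit vector $v$ and let $\xi_i:=v^\top D_iv/\rho$. By Bernstein's inequality, $\tau\min(\xi_i^2,|\xi_i|)$ exceeds $s$ with probability at most $2e^{-cs}$. Hence, with probability $1-\delta$, simultaneously for all $v$ in a $1/4$-net of size $9^d$,
\[
\sum_i\min(\xi_i^2,|\xi_i|)\le S:=C(n+d+\log(1/\delta))/\tau .
\]
Let $a\in\mathcal A$ or $a=(1/h,\dots,1/h)$. Then $\norm a^2\le1/m$ and $\norm a_\infty\le1/m$. Splitting according to whether $|\xi_i|\le1$ gives $|\sum_ia_i\xi_i|\le\sqrt{S/m}+S/m$. Thus $\beta\le4\rho(\sqrt{S/m}+S/m)\le1/12$. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:minimax}}

If $m\tau\ge d$, then $(1+\kappa)^2\frac d{h\tau}\le\frac d{h\tau}+2\kappa$. It is therefore enough to prove four separate lower bounds. When an instance is drawn at random, averaging provides a fixed one. Partition the clients into $I_0,I_1,I_2$, of sizes $m,f,f$.

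\runin{The term $\kappa\Gamma$.} Give noiseless data with parameters $0$, $ae_1$ and $-ae_1$ to $I_0$, $I_1$ and $I_2$, where $2fma^2/h^2=\Gamma$. The honest set may be $I_0\cup I_1$ or $I_0\cup I_2$. The two targets are $\pm(fa/h)e_1$, and their squared norm is $\kappa\Gamma/2$. In one of the two cases, the squared error is at least $\kappa\Gamma/2$ with probability at least $1/2$.

\runin{The term $\kappa\sigma^2/\tau$.} Let $f_0:=\min(f,m)$, $h_0:=m+f_0$, $p:=f_0/(8h_0\tau)$ and $a^2:=ph\sigma^2/(3h_0)$. Then $a^2\ge\kappa\sigma^2/(96\tau)$. In world $\pm$, all honest parameters equal $\pm ae_1$. In both worlds, $f-f_0$ fixed clients hold noiseless data from $ae_1$, and $f-f_0$ others hold noiseless data from $-ae_1$.

Among the remaining $h_0+f_0$ clients, a uniformly random set of $h_0$ is honest. Their labels are $Y=\pm\xi a\ip{e_1}X/p$, with an independent $\xi\sim\mathrm{Bernoulli}(p)$ for each sample. These clients satisfy Assumption \ref{ass:v} with $\sigma_i^2=3a^2/p$, so the average noise level is $\sigma^2$.

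Call such a dataset active if one of its $\xi$ equals $1$. The number $J$ of active honest datasets has mean at most $f_0/8$. The other $f_0$ clients draw an independent copy $J'$ of $J$. If $J'\le f_0$, they forge $J'$ active datasets of the opposite sign and $f_0-J'$ inactive ones, in random order. The event $\{J,J'\le f_0\}$ has probability at least $3/4$, and on it the reports have the same law in both worlds. In one world, the squared error is thus at least $a^2$ with probability at least $3/8$.

\runin{The term $(1+\kappa)^2\sigma^2d/(h\tau)$.} Let $s^2:=h\sigma^2/m$, and draw $\theta\sim\mathcal N(0,s^2I/(m\tau))$. Give $I_0$ data from $\theta$ with Gaussian noise of variance $s^2$. Draw $\theta'$ independently from the posterior given these data. Give $I_1$ noiseless data from $\theta$, and give $I_2$ noiseless data from $\theta'$.

The pair $(\theta,\theta')$ is exchangeable given the data of $I_0$. So this is a valid instance with honest set $I_0\cup I_1$ and target $\theta$, and also one with honest set $I_0\cup I_2$ and target $\theta'$. Given the design matrix $X$ of $I_0$,
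\[
\theta-\theta'\sim\mathcal N\bigl(0,\,2s^2(m\tau I+X^\top X)^{-1}\bigr).
\]
Since $d\le m\tau$, we have $\norm X\le5\sqrt{m\tau}$ with probability at least $0.98$. Hence $\norm{\theta-\theta'}^2\ge cs^2d/(m\tau)$ with probability at least $0.9$. Any estimate is at distance at least $\norm{\theta-\theta'}/2$ from one of the two targets, and $s^2/m=(1+\kappa)^2\sigma^2/h$.

If $m\tau<d$, use the same construction with no noise and the prior $\mathcal N(0,t^2I)$. Then $\theta-\theta'$ is Gaussian with variance $2t^2$ on $\ker X\ne\{0\}$. Letting $t\to\infty$ proves the second claim of the theorem.

\runin{The term $\Gamma d/(h\tau)$.} If $d\le C_1\tau$, this term is at most $C_1\kappa\Gamma$. Otherwise, let $s^2:=\Gamma/(40d)$. Draw $\theta\sim\mathcal N(0,s^2dI/(h\tau))$ and, given $\theta$, independent parameters $\ts_i\sim\mathcal N(\theta,s^2I)$. The data are noiseless, and the adversaries send zeros. By Markov's inequality, the heterogeneity is at most $\Gamma$ with probability at least $0.95$.

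Client $i$ reveals only $P_i\ts_i$, where $P_i$ is the projection onto the span of its covariates. The posterior of $\theta$ is thus Gaussian with precision $s^{-2}(\frac{h\tau}dI+\sum_iP_i)$. Since $\operatorname{tr}\sum_iP_i\le h\tau$, at least $d/2$ eigenvalues of its covariance are at least $s^2d/(3h\tau)$. By Anderson's inequality, $\norm{\hat\theta-\theta}^2\ge c\Gamma d/(h\tau)$ with probability at least $1/2$. Finally, $\E\norm{\ts-\theta}^2=\Gamma/(40h)$. For $C_1$ large, $\norm{\ts-\theta}^2$ is at most a quarter of the preceding bound with probability at least $0.95$. All three events hold together with probability at least $0.4$. \qed

\subsection{Proof of Theorem \ref{thm:lowdeg}}

(a) Give polynomials the inner product in which distinct monomials are orthogonal and $\norm{s^\alpha}^2=\alpha!$. Write $F_k$ for the degree-$k$ part of a power series $F$. If $F_k(s)=\ip T{s^{\otimes k}}$ with $T$ symmetric, then $\norm{F_k}^2=k!\norm T_F^2$. Symmetrization does not increase the Frobenius norm, so $\norm{F_jU_{k-j}}^2\le\binom kj\norm{F_j}^2\norm{U_{k-j}}^2$. By Cauchy--Schwarz,
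\begin{equation}\label{eq:product}
\norm{(FU)_k}^2\le2^k\sum_{j=0}^k\norm{F_j}^2\norm{U_{k-j}}^2 .
\end{equation}

\runin{Hermite expansion.} Stack the covariates as $X\in\R^{N\times d}$ and the labels as $y\in\R^N$. The labels have the same law under $\mathbb P$ and $\mathbb Q$. Given $(v,y)$, the generating function of the Hermite moments of $X$ under $\mathbb P$ is
\[
\E\exp\bigl(\ip SX-\tfrac12\norm S_F^2\bigr)=F^y(Sv),\qquad
F^y(s):=e^{\gamma\ip sy}\prod_{i=1}^nU(s_i),\qquad U(s_i):=\E\,e^{a\norm{s_i}^2/2}.
\]
Here $s_i\in\R^\tau$ is the $i$th block of $s$, and $a:=b_1/\epsilon-1$. As polynomials in $S$, the parts $F_k^y(Sv)$ and $F_k^y(Sv')$ have inner product $\ip v{v'}^k\norm{F_k^y}^2$. Expand $p$ in Hermite polynomials of $X$, conditionally on $y$, and apply Cauchy--Schwarz. With $v'$ an independent copy of $v$, this gives
\begin{equation}\label{eq:adv}
|\E_{\mathbb P}\,p-\E_{\mathbb Q}\,p|^2\le\operatorname{Var}_{\mathbb Q}(p)\sum_{k=1}^q\E\ip v{v'}^k\;\E\norm{F_k^y}^2 .
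\end{equation}
The moment $\E\ip v{v'}^k$ vanishes for odd $k$, and is at most $(k/d)^{k/2}$ for even $k$.

\runin{Bounding the coefficients.} We have $\E a=0$ and $|\E a^j|\le\epsilon^{1-j}$ for $j\ge2$. The polynomial $(\norm{s_i}^2/2)^j/j!$ has squared norm $\binom{\tau/2+j-1}j\le\tau^j$. Let $t\in(0,1]$, and suppose that $x:=\tau t^2/\epsilon^2\le1/2$. Then
\[
\sum_kt^k\norm{U_k}^2\le1+\epsilon^2\sum_{j\ge2}x^j\le e^{2\epsilon^2x^2}.
\]
These generating functions multiply over disjoint blocks of variables. The corresponding one for $e^{\gamma\ip sy}$ is $e^{t\gamma^2\norm y^2}$, whose expectation is at most $(1-2\gamma^2)^{-N/2}\le2$. By \eqref{eq:product},
\[
\sum_k(t/2)^k\,\E\norm{F_k^y}^2\le2e^{2n\epsilon^2x^2}.
\]
The hypotheses $\zeta\le1/2$ and $n\tau\ge d$ imply $q\le n\epsilon^2$. For each $k\le q$, we may therefore take $x^2=k/(4n\epsilon^2)\le1/4$, that is, $t^2=\epsilon\sqrt k/(2\tau\sqrt n)\le1$. For even $k$, the $k$th term in \eqref{eq:adv} is then at most
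\[
2\Bigl(\frac{4ek}{dt^2}\Bigr)^{k/2}=2\Bigl(\frac{16e\sqrt k\,\tau}{\tc}\Bigr)^{k/2}\le2\zeta^{k/2}.
\]
The sum over even $k\ge2$ is at most $4\zeta$, which proves (a).

\medskip
(b) Simulate the protocol on the first $\tau$ samples of every client to obtain $\hat\theta$. Declare $\mathbb P$ if $\ip{\hat\theta}X$ and $Y$ have the same sign on at least a $7/12$ fraction of the other $n\tau$ samples. Under $\mathbb Q$, these agreements are independent fair coins.

Under $\mathbb P$, except with probability $\delta+e^{-f/6}$, at most $f$ clients have $b_i=1$ and $\norm{\hat\theta-\ts}_\Sigma\le1/2$. Condition on $v$, the bits $b_i$ and such a $\hat\theta$. In the $\Sigma$ inner product, the angle between $\hat\theta$ and $\ts$ is at most $\pi/6$. So a sample with $b_i=0$ agrees with probability at least $5/6$. For a sample with $b_i=1$, the prediction is $\gamma\ip{\hat\theta}vY$ plus independent symmetric noise, and $\gamma\ip{\hat\theta}v=\hat\theta^\top\Sigma\ts>0$. Such a sample agrees with probability at least $1/2$. The expected fraction of agreements is therefore at least $2/3$. Hoeffding's inequality bounds the remaining error under each law by $e^{-n\tau/72}$. \qed

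\section{Nonlinear Regression}\label{app:nl}

\begin{proof}[Proof of Theorem \ref{thm:nl}]
By Cauchy--Schwarz and (S4), $\norm{\pE[w_i\theta]}\le\Lambda\,\pE[w_i]$. The perspective of the convex function $\psi_i$ is convex and Lipschitz on this cone, and hence so is $J_i$ on the set of strategies. Since $\pE[w_i]\ge0$, the payoff is continuous, convex in $\pE$, concave in $\pE'$, and antisymmetric. The game thus has value zero. It is solved as in Appendix \ref{app:comp}, with a concave maximization in place of the inner semidefinite program.

Playing against the honest coalition and $\ts$ gives $\sum_i\bigl(J_i(\pE)-\pE[w_i]\hat L_i(\ts)\bigr)\le\eta$. Bounding $\psi_i$ from below by its tangent at $\ts$, we get
\[
J_i(\pE)-\pE[w_i]\hat L_i(\ts)\ge\pE\bigl[w_i\bigl(\lambda\,u^\top A_iu+\ip{\nabla\hat L_i(\ts)}u\bigr)\bigr].
\]
So \eqref{eq:basic} holds with tolerance $\eta/\lambda$, the same matrices $D_i$, and the vectors
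\[
g_i=\frac1{\lambda\tau}\sum_kX_{i,k}\bigl(\varphi(\ip{\ts_i}{X_{i,k}})-\varphi(\ip{\ts}{X_{i,k}})+V_{i,k}\bigr).
\]
On $\mathcal E$, Lemma \ref{lem:eq} therefore applies.

It remains to bound $\Xi(g)$. We still have $\sum_i\E g_i=0$, so \eqref{eq:xi} holds. Since $\varphi$ is $1$-Lipschitz, \eqref{eq:moments} holds for $\lambda g_i$. The population loss $L_i:=\E\hat L_i$ is minimized at $\ts_i$, and
\[
\lambda\norm{\theta-\ts_i}^2\le L_i(\theta)-L_i(\ts_i)\le\rho\norm{\theta-\ts_i}^2 .
\]
Comparing $\ts$ with the mean of the $\ts_i$ gives $\frac1h\sum_i\norm{\Delta_i}^2\le\rho\Gamma/(2\lambda)$. The last step of Appendix \ref{app:noise} now yields $\E\,\Xi(g)^2\le C\rho^3\lambda^{-3}\cR$.
\end{proof}

\end{document}
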